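# Universality of structural imsets

Claude

*Autonomous unpublished manuscript*

Structural imsets are integral vectors which describe *conditional independence* (CI) structures. In the algebraic treatment of Bayesian networks in [Studený 2002], inclusion of two models is decided by asking whether a certain imset is *combinatorial*, that is, a sum of elementary imsets. It is stated there that this property can be tested in polynomial time, and it is asked whether every structural imset has it. A counterexample on five variables was found later [Hemmecke et al. 2008].

This paper shows that decomposing an imset into elementary imsets is *as general as integer programming*. Every integral system $Ax=b$, $0\le x\le c$ with $\sum|a_{ij}|\le s$ is the decomposition problem of one imset over $\log_2 s+O(\log\log s)$ variables. Real solutions correspond bijectively to real decompositions, and integral solutions to integral ones.

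It follows that the least factor which turns every structural imset over $n$ variables into a combinatorial one is *triply exponential* in $n$, and that the factor needed for testing CI implication is *doubly exponential*.

When the set of variables is a part of the input, testing combinatorial imsets is shown to be NP-complete for imsets given by full tables. For imsets given by lists of non-zero values it is NEXP-complete, so no polynomial algorithm exists. Both results hold even if twice the imset is known to be combinatorial.

## Imsets and their decompositions

Throughout, $N$ is a finite set, $n=|N|$, and logarithms are binary.

- An *imset* over $N$ is a function $u:\mathcal P(N)\to\mathbb Z$. The imset $\delta_S$ has value 1 at $S$ and 0 elsewhere, and $\langle m,u\rangle=\sum_S m(S)u(S)$.
- $\mathcal E(N)$ is the set of *elementary imsets*
$$u_{\langle a,a'|K\rangle}=\delta_{K\cup\{a,a'\}}+\delta_K-\delta_{K\cup\{a\}}-\delta_{K\cup\{a'\}},\qquad a\ne a',\ K\subseteq N\setminus\{a,a'\}.$$
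- A function $m$ is *supermodular* if $\langle m,v\rangle\ge0$ for all $v\in\mathcal E(N)$.
- The *decomposition polytope* of $u$ is
$$P(u)=\Big\{k\in\mathbb R^{\mathcal E(N)};\ k\ge0,\ \sum_v k_v\,v=u\Big\}.$$
- $u$ is *combinatorial* if $P(u)$ has an integral point. It is *structural* if $P(u)\neq\emptyset$, or equivalently if a positive multiple of $u$ is combinatorial.
- A structural imset $u$ *implies* $v\in\mathcal E(N)$ if $l\cdot u-v$ is structural for some $l\in\mathbb N$.

The function $S\mapsto\binom{|S|}2$ has scalar product 1 with every elementary imset. Hence $\sum_vk_v$ is constant on $P(u)$ and is easily computed from $u$. It is called the *degree* of $u$.

## Earlier work

Two constants govern computation with imsets, and their determination is posed as an open problem in [Studený 2005].

- $n_*$ is the least natural number such that $n_*\cdot u$ is combinatorial for every structural $u$ over $N$.
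- $l_*$ is the least natural number such that $l_*\cdot u-v$ is structural whenever a structural $u$ implies an elementary $v$.

One has $n_*=1$ for $n\le4$ and $n_*>1$ for $n=5$ [Hemmecke et al. 2008]. The Hilbert basis for $n=5$ was computed in [Bruns et al. 2011]. Implication tests by linear and integer programming are studied in [Bouckaert et al. 2010], and decompositions of semi-elementary imsets in [Kashimura et al. 2011]. For imsets given by lists, a related but different test, the validity of an inequality for normal polymatroids, is coNP-complete [Hannula 2023].

The statement on polynomial testing in [Studený 2002] does not specify the form of the input. It is correct for fixed $N$ [Lenstra 1983]. It is also correct for differences of standard imsets of two given acyclic directed graphs, since inclusion can be checked by $d$-separation. The hardness results below concern general imsets with varying $N$.

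The model for Theorem 1 is the universality theorem for three-way transportation polytopes [De Loera Onn 2006].

## Universality

Given an integral $p\times d$ matrix $A$ and vectors $b\in\mathbb Z^p$, $c\in\mathbb Z^d$, put
$$Q(b,c)=\{x\in\mathbb R^d;\ Ax=b,\ 0\le x\le c\}.$$
Every rational polytope takes this form after an integral translation and the addition of slack variables.

**Theorem 1** There is an absolute constant $C$ with the following property. Let $A$ be an integral matrix without zero rows and columns, let $\sum|a_{ij}|\le s$ where $s\ge2$, and let
$$2^n\ge C\,s\,(\log s)^5 .$$
Then there exist a $\mathbb Z$-linear map $(b,c)\mapsto u(b,c)$ into the imsets over $N$ and distinct $v_1,\dots,v_d\in\mathcal E(N)$ such that, for all $b$ and $c$,
$$k\mapsto(k_{v_1},\dots,k_{v_d})$$
is a bijection of $P(u(b,c))$ onto $Q(b,c)$. Moreover, $k$ is integral iff its image is integral. The map $u$ and the imsets $v_j$ can be computed from $A$ in time polynomial in $2^n$.

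In particular, for every integer $t\geq 0$,
$$t\cdot u(b,c)\text{ is combinatorial}\iff Q(tb,tc)\text{ has an integral point.}\tag{1}$$

The proof occupies the next four sections. The system is brought to a normal form, its incidence graph is drawn in two adjacent levels of a power set, and the drawing is turned into a face of the cone generated by $\mathcal E(N)$.

## Normal form of a linear system

**Observation 1** From $A$ one can construct in time polynomial in $s$ a system
$$\sum_{j\in J_i}y_j=\rho_i,\qquad 0\le y_j\le\gamma_j\tag{2}$$
with $O(s)$ equations and unknowns. The sets $J_i$ depend on $A$ only, the numbers $\rho_i,\gamma_j$ are $\mathbb Z$-linear in $(b,c)$, and the following holds.

- Each $J_i$ has at most three elements.
- The equations are divided into four *classes*, and every unknown occurs in exactly one equation of each class.
- The numbers $\rho_i$ have the same sum $T$ in every class.
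- The projection onto $d$ of the unknowns is a bijection of the solution set onto $Q(b,c)$, and it preserves integrality in both directions.

*Proof.* Write each row of $Ax=b$ as a sum of *terms* $\pm x_j$, repeating terms if necessary. If a row has more than three terms, two of them have the same sign, say $\pm(x+x')$. Replace them by $\pm z$, where $z$ is a new variable, and add the equation $x+x'-z=0$. As the upper bound of $z$ take the sum of the upper bounds of $x$ and $x'$. Repeating this gives an equivalent system with at most three terms in a row and at most $3s$ terms in total.

For a term $\tau$, let $c(\tau)$ be the upper bound of its variable. Order the terms of each variable cyclically, and let $\tau^+$ be the successor of $\tau$. Introduce two unknowns $y_\tau,y'_\tau$, both with upper bound $c(\tau)$, and the following equations.

- Classes 1 and 2 both consist of the equations $y_\tau+y'_\tau=c(\tau)$.
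- Class 3 consists of the equations $y'_\tau+y_{\tau^+}=c(\tau)$.
- Class 4 has two equations for each row. If the row has right-hand side $\beta$, positive terms $U$ and negative terms $V$, they are
$$\sum_{U}y_\tau+\sum_{V}y'_\tau=\beta+\sum_Vc(\tau),\qquad \sum_{U}y'_\tau+\sum_{V}y_\tau=-\beta+\sum_Uc(\tau).$$

Classes 1–3 say that the $y_\tau$ belonging to one variable have a common value $x$ and that $y'_\tau=c(\tau)-x$. Each equation of class 4 then restates its row. In every class the right-hand sides sum to $T=\sum_\tau c(\tau)$. ∎

## Paths in the power set

**Observation 2** Let $H$ be a simple graph with $h\ge2$ vertices and degrees at most 4. One can construct in polynomial time

- a set $B$ with $2^{|B|}=O(h(\log h)^5)$,
- a class $\mathcal L$ of $\ell$-element subsets of $B$ and a class $\mathcal U$ of $(\ell+1)$-element subsets of $B$,

such that the graph of *all* inclusions between $\mathcal L$ and $\mathcal U$ is a subdivision of $H$, with the vertices of $H$ lying in $\mathcal L$.

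*Proof.* Let $\Gamma_r$ be the Johnson graph. Its vertices are the $r$-element subsets of a $2r$-element set, and two of them are adjacent if they differ by one exchange. It has degree $r^2$ and diameter $r$. Take the least $r$ with $\binom{2r}r\ge h$, so that $r=O(\log h)$ and $4^r=O(h\sqrt r)$. Assign distinct vertices $X_w$ of $\Gamma_r$ to the vertices $w$ of $H$.

*Choice of paths.* The method is routing through a random intermediate vertex [Valiant Brebner 1981], derandomized as in [Raghavan 1988]. Let $\mu(X,X')$ be the probability that $X'$ lies on a uniformly random shortest path from $X$ to a uniformly random vertex. It depends only on the distance between $X$ and $X'$ and is computable in polynomial time. Hence it is symmetric, and $\sum_X\mu(X,X')\le r+1$.

For an edge $\varepsilon=ww'$ of $H$, join $X_w$ and $X_{w'}$ in this way to the same random vertex. This gives a walk with at most $2r$ steps. Its expected number of visits to $X$ is at most
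$$\pi_\varepsilon(X)=\mu(X_w,X)+\mu(X_{w'},X).$$
Since $\sum_\varepsilon\pi_\varepsilon(X)\le4(r+1)$, one has
$$\Psi=\sum_X\prod_\varepsilon\big(1+\pi_\varepsilon(X)\big)\le4^re^{4(r+1)}\le2^{8r+6}.$$

The expression $\Psi$ is affine in each vector $\pi_\varepsilon$, with positive coefficients. Treat the edges one by one. Replace $\pi_\varepsilon$ by the vector of visit counts of a walk from $X_w$ to $X_{w'}$ which has at most $2r$ steps and minimizes $\Psi$. Such a walk is found by dynamic programming, and $\Psi$ does not increase. In the end every vertex lies on at most $8r+6$ walks. Shorten each walk, within its vertex set, to an induced path of $\Gamma_r$.

*Labels.* Say that two paths *conflict* if they contain equal or adjacent vertices. A path conflicts with at most $(2r+1)(r^2+1)(8r+6)$ others. Take the least $t$ for which $\binom{2t}t$ exceeds this number, so that $4^t=O(r^{4.5})$. Greedily label each edge $\varepsilon$ by a vertex $Y_\varepsilon$ of $\Gamma_t$, so that conflicting paths get different labels. Fix also a vertex $Y_0$ of $\Gamma_t$.

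*The sets.* Let $B$ be the disjoint union of the ground sets of $\Gamma_r$ and $\Gamma_t$ and of $\{0,\dots,5\}$. Then $2^{|B|}=O(hr^5)$. Write $(X,Y,p)$ for $X\cup Y\cup\{p\}$, which has $\ell=r+t+1$ elements.

Represent $w$ by $(X_w,Y_0,0)$, and number the edges at $w$ by distinct $p\in\{1,\dots,4\}$. The *leg* at $w$ of the edge $\varepsilon$ with number $p$ is the sequence
$$(X_w,Y_0,0),\ (X_w,Y_0,p),\ \dots,\ (X_w,Y_\varepsilon,p),\ (X_w,Y_\varepsilon,5),$$
in which the middle coordinate follows a shortest path of $\Gamma_t$. Connect the two legs of $\varepsilon$ by the sets $(X,Y_\varepsilon,5)$, where $X$ runs along the path of $\varepsilon$. Let $\mathcal L$ consist of all these sets, and let $\mathcal U$ consist of the unions of two consecutive ones.

A set with $p\in\{1,\dots,4\}$ determines its leg. A set with $p=5$ determines its edge, by the choice of labels. Thus the routes are internally disjoint.

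It remains to show that the union of two consecutive sets contains no third member of $\mathcal L$. Such a member would agree with both sets in the two coordinates which do not change.

- If $p$ changes, there is no third possibility.
- If $Y$ changes, the third set lies on the same leg and yields a triangle on a shortest path of $\Gamma_t$.
- If $X$ changes, the third set lies on a path which has the same label and contains a vertex adjacent to $X$. This must be the same path, and one gets a triangle on an induced path of $\Gamma_r$.

None of these cases is possible. ∎

## The representing imset I

Apply Observation 2 to the incidence graph of the unknowns and equations of (2), and let $H^*$ be the resulting subdivision. If $C$ is large enough, one can add unused elements to $B$ so that $N=B\cup\{o_1,o_2\}$, where $o_1,o_2$ are two new elements.

Each incidence of an unknown $j$ with an equation $i$ has become a path in $H^*$. The path has an even number of edges, because both its ends are in $\mathcal L$. Give its edges and interior vertices the class of $i$. An unknown is then incident with exactly one edge of each class. At any other vertex all edges have the same class.

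Consider four imsets over $\{o_1,o_2\}$:
$$\eta_1=\delta_{\{o_1\}}-\delta_\emptyset,\quad \eta_2=\delta_{\{o_1,o_2\}}-\delta_{\{o_1\}},\quad \eta_3=\delta_{\{o_2\}}-\delta_\emptyset,\quad \eta_4=\delta_{\{o_1,o_2\}}-\delta_{\{o_2\}}.$$
Up to a multiple, their only linear relation is
$$\eta_1+\eta_2=\eta_3+\eta_4.\tag{3}$$

For $O\subseteq\{o_1,o_2\}$ and $S\subseteq B$ put $\delta_O\otimes\delta_S=\delta_{O\cup S}$, and extend this bilinearly. The imsets
$$v(e,S,S')=\eta_e\otimes(\delta_{S'}-\delta_S),\qquad S\subset S'\subseteq B,\ |S'\setminus S|=1,$$
are exactly the elementary imsets $u_{\langle a,a'|K\rangle}$ with $a\in\{o_1,o_2\}$ and $a'\in B$. Let $\mathcal F$ be the set of those for which $SS'$ is an edge of $H^*$ of class $e$.

Define
$$u(b,c)=\sum_{S\in\mathcal U}z(S)\otimes\delta_S-\sum_{S\in\mathcal L}z(S)\otimes\delta_S,$$
where

- $z(S)=\gamma_j(\eta_3+\eta_4)$ if $S$ is the unknown $j$,
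- $z(S)=\gamma_j\eta_e$ if $S$ is an interior vertex of the path of class $e$ starting at $j$,
- $z(S)=\big(\sum_{j\in J_i}\gamma_j-\rho_i\big)\eta_e$ if $S$ is an equation $i$ of class $e\in\{1,2\}$,
- $z(S)=\rho_i\eta_e$ if $S$ is an equation $i$ of class $e\in\{3,4\}$.

This imset is $\mathbb Z$-linear in $(b,c)$.

Let $k$ be supported on $\mathcal F$, and regard it as a weighting of the edges of $H^*$. Let $D_e(S)$ be the total weight of the edges of class $e$ at $S$. Then $\sum k_vv=u(b,c)$ iff $\sum_eD_e(S)\eta_e=z(S)$ at every vertex $S$. These conditions have the following meaning.

- At an unknown $j$, by (3), the four edges have weights $y_j,\ y_j,\ \gamma_j-y_j,\ \gamma_j-y_j$ for some real $y_j$.
- Along a path starting at $j$, consecutive weights sum to $\gamma_j$. Hence the last edge has weight $\gamma_j-y_j$ in classes 1 and 2, and weight $y_j$ in classes 3 and 4.
- At an equation $i$, the condition therefore reads $\sum_{j\in J_i}y_j=\rho_i$.

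Moreover, $k\ge0$ iff $0\le y_j\le\gamma_j$ for all $j$, and $k$ is integral iff $y$ is. Thus the points of $P(u(b,c))$ supported on $\mathcal F$ correspond bijectively to the solutions of (2). For $v_1,\dots,v_d$ take the edges of class 1 at the $d$ distinguished unknowns of Observation 1.

## The representing imset II

To finish the proof of Theorem 1, it suffices to find a function $m$ such that

- $\langle m,v\rangle=0$ for $v\in\mathcal F$,
- $\langle m,v\rangle>0$ for $v\in\mathcal E(N)\setminus\mathcal F$,
- $\langle m,u(b,c)\rangle=0$.

Indeed, every point of $P(u(b,c))$ is then supported on $\mathcal F$.

For $S\subseteq B$ with $|S|\in\{\ell,\ell+1\}$, define $\psi(S)\in\mathbb Z^4$ as follows.

| $S$ | $\psi(S)$ |
|---|---|
| an unknown | $(0,0,0,0)$ |
| another vertex of $H^*$, of class 1 | $(0,2,1,1)$ |
| another vertex of $H^*$, of class 2 | $(2,0,1,1)$ |
| another vertex of $H^*$, of class 3 | $(1,1,0,2)$ |
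| another vertex of $H^*$, of class 4 | $(1,1,2,0)$ |
| not a vertex of $H^*$ | $(1,1,1,1)$ |

Put
$$\varphi_e(S)=\begin{cases}3(|S|-\ell)&\text{if }|S|<\ell,\\ -\psi_e(S)&\text{if }|S|=\ell,\\ \psi_e(S)&\text{if }|S|=\ell+1,\\ 3(|S|-\ell-1)&\text{if }|S|>\ell+1.\end{cases}$$
Since $\varphi_1+\varphi_2=\varphi_3+\varphi_4$, there is a function $g$ on $\mathcal P(N)$ with $\langle g,\eta_e\otimes\delta_S\rangle=\varphi_e(S)$ for all $e$ and $S$. Then
$$\langle g,v(e,S,S')\rangle=\varphi_e(S')-\varphi_e(S)\ge0 .$$
Equality holds iff $|S|=\ell$ and $\psi_e(S)=\psi_e(S')=0$. The graph $H^*$ contains all inclusions between its vertices, and no member of $\mathcal U$ is an unknown. Hence equality holds exactly on $\mathcal F$.

For $W\subseteq N$, let $g'(W)=\binom{|W\cap\{o_1,o_2\}|}2$ and $g''(W)=\binom{|W\cap B|}2$. The scalar product of $g'+g''$ with an elementary imset is 0 if the imset is of the form $v(e,S,S')$, and 1 otherwise. Therefore $m=g+L\cdot(g'+g'')$ has the first two properties for large $L$.

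The third property is checked separately for $g$, $g''$ and $g'$.

- $\langle g,u(b,c)\rangle=0$, because $\varphi_e(S)=0$ whenever $\eta_e$ occurs in $z(S)$.
- $\langle g'',u(b,c)\rangle=0$, because the values of each $\eta_e$ sum to zero.
- $\langle g',u(b,c)\rangle$ is the signed total of the coefficients of $\eta_2$ and $\eta_4$ in the definition of $u(b,c)$. Every path has one more interior vertex in $\mathcal U$ than in $\mathcal L$. With $\gamma=\sum_j\gamma_j$, the total is thus $\gamma-(\gamma-T)=T$ for $\eta_2$ and $\gamma-\gamma-T=-T$ for $\eta_4$. These cancel.

Theorem 1 is proved. ∎

## Multiples of structural imsets

The numbers $t\ge0$ for which $t\cdot u$ is combinatorial form an additive monoid. There is no further restriction on them.

**Theorem 2** For every additive submonoid $M\neq\{0\}$ of the non-negative integers there is a structural imset $u$ such that $t\cdot u$ is combinatorial iff $t\in M$.

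*Proof.* The monoid $M$ has finitely many positive generators $g_1,\dots,g_d$. Apply (1) to the system $\sum g_jx_j=1$, $0\le x_j\le1$. ∎

Two more notions are needed for the next result.

- The supermodular functions vanishing on sets with at most one element form a pointed cone. Let $e_*$ be the largest value attained by a primitive integral generator of an extreme ray of this cone.
- A *Markov basis* is a set of integral linear relations among the elementary imsets whose addition and subtraction connects the integral points of every $P(u)$ without leaving $P(u)$.

**Theorem 3** There is $\theta>0$ such that the following holds for all large $n$, with $q_n=\lfloor2^{\theta2^n/n^5}\rfloor$.

(a) For every $2\le q\le q_n$ there is a structural imset $u$ over $N$ such that $t\cdot u$ is combinatorial iff $q$ divides $t$. Moreover,
$$\theta\,2^n/n^5-O(1)\ \le\ \log\log n_*\ \le\ 2^n+O(1).$$

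(b) $q_n\le l_*\le2^{2^n}$. The lower bound is witnessed by a combinatorial imset.

(c) $q_n\le e_*\le2^{2^n}$.

(d) Every Markov basis contains a relation with a coefficient $\pm q_n$.

*Proof.* *Upper bounds.* Elementary imsets have Euclidean norm 2. By Hadamard's inequality, every minor of the matrix with columns $\mathcal E(N)$ has absolute value at most $\Delta=2^{2^n}$. By Cramer's rule, the coordinates of a vertex of any $P(u)$ have a common denominator at most $\Delta$. Hence $n_*$ is at most $\operatorname{lcm}(1,\dots,\Delta)$. Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,q)=\Theta(q)$ gives the upper bound in (a).

If $u$ implies $v$, some vertex of $P(u)$ has $k_v>0$. Then $k_v\ge1/\Delta$, so $\Delta\cdot u-v$ is structural. This gives the upper bound in (b). Every extreme ray in (c) is spanned by a vector of minors, which gives the upper bound there.

*Lower bounds.* Let $q\ge2$ have the binary digits $1,d_1,\dots,d_L$. The equations
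$$x_i=2x_{i-1}+d_ix_0\qquad(i=1,\dots,L)\tag{4}$$
make every $x_i$ an integral multiple of $x_0$, with increasing positive factors and $x_L=qx_0$. Their matrix has $\sum|a_{ij}|\le4L$. For $\theta=1/(5C)$, large $n$ and $q\le q_n$, Theorem 1 therefore applies over $N$, even after the equation $x_L=1$ is added.

(a) Add $x_L=1$ and take all upper bounds equal to 1. By (1), $t\cdot u$ is combinatorial iff $t/q$ is an integer. Thus $n_*$ is divisible by $\operatorname{lcm}(1,\dots,q_n)$, and Chebyshev's estimate applies again.

(b) Use (4) alone, with $q=q_n$ and all upper bounds equal to 1. The imset $u$ is combinatorial, because $x=0$ is a solution. Let $v$ be the elementary imset representing $x_0$. The imset $l\cdot u-v$ is structural iff $P(l\cdot u)$ has a point with $k_v\ge1$. By Theorem 1, this happens iff $l\ge q$.

(c) With $u,v$ as in (b), the imset $(q-1)u-v$ is in the linear span of $\mathcal E(N)$ but not in its conic hull. By Farkas' lemma, some primitive extreme $m$ satisfies $\langle m,v\rangle>(q-1)\langle m,u\rangle\ge0$. Since also $\langle m,v\rangle\le q\langle m,u\rangle$, one has $\langle m,u\rangle\ge1$, and so $\langle m,v\rangle\ge q$. The function $m$ is non-negative and increasing, whence $m(N)\ge\langle m,v\rangle\ge q$.

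(d) Use (4) with $q=q_n$, and take for $c$ the solution with $x_0=1$. Then $P(u)$ has exactly two integral points. They differ by $q$ in one coordinate, and every Markov basis contains their difference up to sign. ∎

The proof also shows that the size in Theorem 1 is optimal up to the factor $(\log s)^5$. Denominators $2^{\Omega(s)}$ occur in the systems, while those of $P(u)$ are at most $2^{2^n}$.

Part (b) also concerns approximate CI implication. Let $\Sigma$ be the support of an integral decomposition of the imset $u$ used there. For polymatroids, the statements in $\Sigma$ imply the statement $v$. However, the inequality $I(v)\le\lambda\sum_{\sigma\in\Sigma}I(\sigma)$ between conditional mutual informations holds for all polymatroids only if $\lambda\ge q_n$. Thus the doubly exponential upper bound of [Kenig Suciu 2022] cannot be replaced by a singly exponential one.

## Testing combinatorial imsets I

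Suppose first that an imset is given by the table of its $2^n$ values. Testing whether it is structural is then a linear program of polynomial size.

**Theorem 4** Testing whether an imset given by its table is combinatorial is NP-complete. It remains NP-hard for imsets $u$ such that $2u$ is combinatorial and the values of $u$ are bounded by an absolute constant. Under the exponential time hypothesis, it cannot be done in time $2^{o(2^n/n^5)}$.

*Proof.* An integral decomposition is a certificate of polynomial size, because its coefficients are bounded by the degree.

Take a 3-CNF formula with $M$ clauses, none of them tautological. For each clause write
$$\lambda_1+\lambda_2+\lambda_3+z+z'=3,$$
where each literal $\lambda_i$ is $x$ or $1-x$, and $z,z'$ are new variables. Bound all variables by 1. The system has an integral solution iff the formula is satisfiable. It always has the half-integral solution $x=\frac12$, $z=1$, $z'=\frac12$.

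Apply Theorem 1 with $s=5M$ and the least admissible $n$, and use (1). All $\rho_i$ and $\gamma_j$ are bounded by a constant, so the values of $u$ are too. Finally, $2^n/n^5=O(M)$, and the hypothesis excludes time $2^{o(M)}$ for 3-SAT [Impagliazzo et al. 2001]. ∎

The imsets of Bayesian networks have few non-zero values, so it is more natural to store only these. The remaining sections treat this representation, which requires a different construction.

## Polymatroids with values in a group

Let $G$ be an abelian group with a submonoid $G_+$, and write $x\le y$ for $y-x\in G_+$. Such inequalities may be added, but they may not be divided by integers.

- A *polymatroid* on $V$ is a function $f:\mathcal P(V)\to G$, for some such $(G,G_+)$, which has $f(\emptyset)=0$ and is increasing and submodular.
- Unions are written by juxtaposition. Put $f(S|K)=f(SK)-f(K)$ and $I_f(S;S'|K)=f(S|K)-f(S|S'K)$.

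As usual, it suffices to check $f(a|K)\ge0$ and $I_f(a;a'|K)\ge0$ for single elements $a,a'$, since the general inequalities are sums of these. Sums of polymatroids with the same $(G,G_+)$ are polymatroids. So are compositions of polymatroids with maps which preserve unions and the empty set.

**Observation 3** Let $\Phi(f)=\sum_{S\subseteq V}c_Sf(S)$ be an integral linear form, given by its non-zero coefficients. One can compute in polynomial time the non-zero values of an imset $u$ such that, for every $t\geq 1$, the imset $t\cdot u$ is combinatorial iff $t\,\Phi(f)\ge0$ for all polymatroids $f$ on $V$.

*Proof.* The proof adapts the balancing of information inequalities [Chan 2003]. Put $N=V\cup\{o\}$ with a new element $o$. For a function $f$ on $\mathcal P(N)$ define
$$f^\flat(S)=f(S)-f(\emptyset)-\sum_{a\in S}\big(f(N)-f(N\setminus\{a\})\big),\qquad S\subseteq V .$$
Define $u$ by the identity $\Phi(f^\flat)=-\langle f,u\rangle$.

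A polymatroid $f$ on $V$ extends to a submodular function on $\mathcal P(N)$ by $f(So)=f(V)$, and then $f^\flat=f$. If $t\cdot u$ is combinatorial, it follows that $t\,\Phi(f)=-\langle f,t\cdot u\rangle\ge0$.

Conversely, let $G$ be the group of imsets over $N$, let $G_+$ be the monoid of combinatorial imsets, and put $f(S)=-\delta_S$. This function is submodular, so $f^\flat$ is a polymatroid. Moreover, $t\,\Phi(f^\flat)=t\cdot u$. ∎

## Links

The following device imposes exponentially many linear equations by means of a short linear form. It is modelled on the fact that two independent uniform elements of a finite abelian group determine each other given their sum. Encodings based on this fact are used in [Li 2023].

- Let $W$ be a disjoint union of finite sets called *registers*.
- A *link* $\lambda$ consists of distinct registers $Z,R_1,\dots,R_r$ and maps $\sigma_i:Z\to\mathcal P(R_i)$. For $S\subseteq Z$ put $\sigma_iS=\bigcup_{a\in S}\sigma_i(a)$ and $\sigma S=\bigcup_i\sigma_iS$. Put also $R=\bigcup_iR_i$.
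- Polymatroids on the registers *satisfy* the link if $h_Z(S)=\sum_ih_{R_i}(\sigma_iS)$ for all $S\subseteq Z$.

Given a finite set of links, let $V$ consist of $W$ and of one new element for each link. This element is also denoted by $\lambda$. Define
$$\omega_\lambda(f)=I_f(\lambda;Z)+I_f(\lambda;R)+\Big[\sum_if(R_i)-f(R)\Big]+\sum_{a\in Z}\Big[f(a\,|\,\lambda\,\sigma a)+f(\sigma a\,|\,\lambda\,a)\Big].$$

**Observation 4**

(i) Every polymatroid $f$ on $V$ satisfies $\omega_\lambda(f)\ge0$ and, for all $S\subseteq Z$,
$$-\omega_\lambda(f)\le f(S)-\sum_if(\sigma_iS)\le\omega_\lambda(f).$$

(ii) Polymatroids on the registers which have a common $(G,G_+)$ and satisfy all the links extend to a polymatroid $f$ on $V$ with $\omega_\lambda(f)=0$ for all $\lambda$.

*Proof.* (i) All summands of $\omega_\lambda$ are non-negative. The chain rule and submodularity give
$$0\le f(S)-f(S|\lambda)\le I_f(\lambda;Z),\qquad 0\le f(\sigma S)-f(\sigma S|\lambda)\le I_f(\lambda;R),$$
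$$0\le\sum_if(\sigma_iS)-f(\sigma S)\le\sum_if(R_i)-f(R),$$
$$-\sum_{a\in Z}f(\sigma a\,|\,\lambda\,a)\le f(S|\lambda)-f(\sigma S|\lambda)\le\sum_{a\in Z}f(a\,|\,\lambda\,\sigma a).$$
Adding the appropriate inequalities yields both bounds.

(ii) Define polymatroids on $W$ by
$$F(S)=\sum_{\text{registers }R'}h_{R'}(S\cap R'),\qquad F_\lambda(S)=\sum_ih_{R_i}\big((S\cap R_i)\cup\sigma_i(S\cap Z)\big).$$
Then $F_\lambda(a|S)\le F(a|S)$ for all $a\in W$. For $a\in R$ this is submodularity, and for $a\notin R\cup Z$ the left side is zero. For $a\in Z$, submodularity and the link give
$$F_\lambda(a|S)\le\sum_ih_{R_i}\big(\sigma_ia\,\big|\,\sigma_i(S\cap Z)\big)=h_Z(a\,|\,S\cap Z)=F(a|S).$$
In particular $0\le F_\lambda\le F\le\Lambda$, where $\Lambda=F(W)$.

For $S\subseteq W$ put $f(S)=F(S)$ and $f(S\lambda)=2\Lambda+F_\lambda(S)$. On sets containing two or more links put $f=3\Lambda$. This function is increasing, and $I_f(a;a'|K)\ge0$ for $a,a'\in W$. The other elementary differences are as follows, where $a\in W$ and $S=K\cap W$.

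| links in $K$ | $I_f(\lambda;a\mid K)$ | $I_f(\lambda;\lambda'\mid K)$ |
|---|---|---|
| none | $F(a\mid S)-F_\lambda(a\mid S)$ | $\Lambda-F(S)+F_\lambda(S)+F_{\lambda'}(S)$ |
| one, $\lambda''$ | $F_{\lambda''}(a\mid S)$ | $\Lambda-F_{\lambda''}(S)$ |
| at least two | $0$ | $0$ |

All of them are non-negative, so $f$ is a polymatroid. Finally,
$$F_\lambda(Z)=F(Z),\qquad F_\lambda(R)=F(R)=\sum_iF(R_i),\qquad F_\lambda(a)=F_\lambda(\sigma a)=F_\lambda(a\,\sigma a)\ \text{ for }a\in Z.$$
Hence every summand of $\omega_\lambda(f)$ vanishes. ∎

## Families of columns

A *family* $\phi$ over a finite set $\Omega$ is given by a set $\Omega_\phi\subseteq\Omega$ and a list of pairs $(\epsilon_i,C_i)$, where $\epsilon_i=\pm1$ and $C_i\subseteq\Omega\setminus\Omega_\phi$. Its *columns* are the imsets
$$\kappa_{\phi,X}=\sum_i\epsilon_i\,\delta_{C_i\cup X},\qquad X\subseteq\Omega_\phi .$$
Thus a short description yields exponentially many columns. Repetitions are allowed in all sums of columns below.

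**Observation 5** Suppose a list of families over $\Omega$, the non-zero values of an imset $b$ over $\Omega$, and a natural number $M$ in binary are given. One can compute in polynomial time the non-zero values of an imset $u$ such that, for every $t\ge1$:

(i) if $t\cdot b$ is a sum of at most $tM$ columns, then $t\cdot u$ is combinatorial;

(ii) if $t\cdot u$ is combinatorial, then $t\cdot b$ is a sum of columns.

*Proof.* *Construction.* Let $B$ consist of $\Omega$, two new elements $\oplus,\ominus$, and two new elements $a_\phi,a'_\phi$ for each family. For a function $f$ on $\mathcal P(B)$ and an imset $y$ over $\Omega$ put
$$\tau_f(y)=\sum_{S\subseteq\Omega}y(S)\,\big(f(S\oplus)-f(S\ominus)\big).$$
Collecting the terms according to their signs, one obtains
$$I_f(a_\phi;a'_\phi|X)-\tau_f(\kappa_{\phi,X})=\sum_{C\in\mathcal C_\phi^+}f(CX)-\sum_{C\in\mathcal C_\phi^-}f(CX)\qquad(X\subseteq\Omega_\phi).\tag{5}$$
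Here $\mathcal C^+_\phi$ and $\mathcal C^-_\phi$ are lists of subsets of $B\setminus\Omega_\phi$. They have equal length and do not depend on $X$.

Take $B$ as a register. For each $\phi$ add a register $Z_\phi$, and a register $R_C$ for every entry $C$ of the two lists. Each of these is a copy of $\Omega_\phi\cup\{*\}$. Let $\sigma_C:R_C\to\mathcal P(B)$ send $a\in\Omega_\phi$ to $\{a\}$ and $*$ to $C$. Introduce the links
$$h_{R_C}=h_B\circ\sigma_C,\qquad h_{Z_\phi}=\sum_{C\in\mathcal C^+_\phi}h_{R_C},\qquad h_{Z_\phi}=\sum_{C\in\mathcal C^-_\phi}h_{R_C},$$
where the last two use the natural identifications of the copies.

Put $\omega=\sum_\lambda\omega_\lambda$. Let $u$ be the imset which Observation 3 assigns to the form
$$\Phi(f)=\tau_f(b)+M\cdot\omega(f).$$

(i) Let $f$ be any polymatroid on $V$. Apply Observation 4(i) once to each link belonging to $\phi$, at the set $X\cup\{*\}$. This shows that the right side of (5) is at most $\omega(f)$. Hence
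$$\tau_f(\kappa_{\phi,X})+\omega(f)\ge I_f(a_\phi;a'_\phi|X)\ge0 .$$
Sum this over the columns which make up $t\cdot b$, and use $\omega(f)\ge0$. The result is $t\,\Phi(f)\ge0$, so $t\cdot u$ is combinatorial.

(ii) Put $G=\mathbb Z\times\mathbb Z^{\mathcal P(\Omega)}$. Let $G_+$ consist of the pairs $(j,y)$ with $j>0$ and of the pairs $(0,y)$ where $y$ is a possibly empty sum of columns. This is a submonoid. Define $h=(h_0,h_1)$ on $\mathcal P(B)$ by
$$h_0(S)=|B|\cdot|S|-\binom{|S|}2+\#\{\phi;\ a_\phi,a'_\phi\in S\},$$
$$h_1(S)=[\oplus\in S]\cdot\delta_{S\cap\Omega}-\sum_{\phi:\ a_\phi,a'_\phi\in S}\kappa_{\phi,\,S\cap\Omega_\phi},$$
where $[\cdot]$ is the indicator of a condition.

The function $h_0$ is strictly increasing. One has $I_{h_0}(a;a'|K)=1$ unless $\{a,a'\}=\{a_\phi,a'_\phi\}$ for some $\phi$. In that case
$$I_h(a_\phi;a'_\phi|K)=(0,\kappa_{\phi,K\cap\Omega_\phi})\in G_+ .$$
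So $h$ is a polymatroid. Furthermore $\tau_h(y)=(0,y)$ for all $y$, and therefore (5) vanishes for $h$.

Put $h_B=h$ and $h_{R_C}=h\circ\sigma_C$. The two formulas for $h_{Z_\phi}$ agree on sets containing $*$, by (5). They agree on the other sets because the two lists have equal length. Thus all links are satisfied.

Observation 4(ii) now gives a polymatroid $f$ with $\Phi(f)=(0,b)$. If $t\cdot u$ is combinatorial, then $(0,t\cdot b)\in G_+$ by Observation 3. ∎

## Testing combinatorial imsets II

The following *torus tiling problem* is NEXP-complete [Börger et al. 1997, Section 6.1]. The input consists of a finite set $D$ of dominoes, two relations $D_h,D_v\subseteq D\times D$, a number $r$ in unary, and a non-empty word $w_0\dots w_{p-1}$ over $D$ with $p\le r$. The question is whether a domino can be placed on each cell of $\mathbb Z_{2^r}^2$ so that

- horizontally consecutive pairs belong to $D_h$,
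- vertically consecutive pairs belong to $D_v$,
- the cell $(i,0)$ carries $w_i$ for $i<p$.

**Theorem 5** Let the input consist of $N$ and the list of non-zero values of an imset over $N$, written in binary. Testing whether the imset is combinatorial is NEXP-complete. It remains NEXP-hard for imsets $u$ such that $2u$ is combinatorial. In particular, the problem belongs neither to P nor to NP.

*Proof.* An integral decomposition can be guessed and checked in exponential time, so the problem is in NEXP.

Given a tiling instance, let $\Omega$ consist of $2r$ bit positions and of the markers $\circ$ and $d^E,d^W,d^N,d^S$ for $d\in D$. For a cell $z$ and a marker $\mu$, write $[z,\mu]$ for $\delta_S$, where $S$ consists of $\mu$ and the positions of the ones in $z$. Take the following columns.

- *Domino columns*, for all $z$ and $d$:
$$\alpha(z,d)=[z,\circ]+[z,d^E]+[z,d^W]+[z,d^N]+[z,d^S].$$
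- *Horizontal columns* $-[z,d^E]-[z+(1,0),d'^W]$, for all $z$ and $(d,d')\in D_h$.
- *Vertical columns* $-[z,d^N]-[z+(0,1),d'^S]$, for all $z$ and $(d,d')\in D_v$.
- *Slack columns* $-[z,\circ]$, for $z\ne0$.
- The single column $2b$, where
$$b=[0,\circ]-\sum_{i<p}\alpha((i,0),w_i).$$

These columns form polynomially many families. Indeed, adding 1 to a coordinate either replaces a suffix $01^j$ by $10^j$ or replaces $1^r$ by $0^r$, and leaves the other bits unchanged. For the slack columns use one family for each bit which is required to be 1.

Apply Observation 5 with $M=4^{r+1}$. Since $2b$ is a column, $2u$ is combinatorial.

Suppose a tiling exists. Take its domino, horizontal and vertical columns, and one slack column for each $z\ne0$. Their sum is $[0,\circ]$. Omitting the $p$ prescribed domino columns expresses $b$ as a sum of at most $M$ columns. Hence $u$ is combinatorial.

Conversely, suppose $u$ is combinatorial, so that $b$ is a sum of columns. Consider the linear functional which takes the coefficient of $[0,\circ]$ and subtracts the coefficients of $[0,d^E]$ for all $d$. It is non-negative on all columns, equals 1 on $b$ and equals 2 on $2b$. Hence the column $2b$ is not used.

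Add the $p$ prescribed domino columns to obtain a sum of columns equal to $[0,\circ]$. Let $\nu(z)$ be the number of domino columns at $z$ in this sum. The coefficient of $[0,\circ]$ gives $\nu(0)=1$. The coefficients of $[z,d^E]$ and $[z+(1,0),d^W]$, summed over $d$, show that both $\nu(z)$ and $\nu(z+(1,0))$ equal the number of horizontal columns between these two cells. The same holds vertically, so $\nu\equiv1$.

Thus each cell carries exactly one domino, and the prescribed dominoes are in place. The unique column between two consecutive cells shows that their dominoes are compatible. This is a tiling.

The last assertion follows from the nondeterministic time hierarchy theorem. ∎

## Conclusions

The results show that

- every bounded integer program is, with the same real and integral solutions, the decomposition problem of an imset whose table has nearly linear size in $\sum|a_{ij}|$,
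- the combinatorial multiples of a structural imset can form any non-zero monoid of non-negative integers,
- the quantities $\log\log n_*$, $\log l_*$ and $\log e_*$ all equal $2^n$ up to a factor $O(n^5)$,
- testing combinatorial imsets is NP-complete for tables and NEXP-complete for lists, already among structural imsets.

Consequently, the tractability of the inclusion test for Bayesian networks depends on the special form of standard imsets. An extension of the algebraic approach to a wider class of models cannot rely on a general polynomial test of combinatorial imsets, or on multipliers of moderate size.

Two questions remain open here:

- Is $\log l_*$ of order exactly $2^n$?
- How large are the multipliers for the imsets which arise from particular classes of graphs?

## Literature

- E. Börger, E. Grädel, Y. Gurevich: The Classical Decision Problem, Springer 1997.
- R. Bouckaert, R. Hemmecke, S. Lindner, M. Studený: Efficient algorithms for conditional independence inference, *Journal of Machine Learning Research* 11 (2010) 3453-3479.
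- W. Bruns, R. Hemmecke, B. Ichim, M. Köppe, C. Söger: Challenging computations of Hilbert bases of cones associated with algebraic statistics, *Experimental Mathematics* 20 (2011) 25-33.
- T.H. Chan: Balanced information inequalities, *IEEE Transactions on Information Theory* 49 (2003) 3261-3267.
- J.A. De Loera, S. Onn: All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization* 17 (2006) 806-821.
- M. Hannula: Information inequality problem over set functions, arXiv:2309.11818 (2023).
- R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels, O. Wienand: Three counter-examples on semi-graphoids, *Combinatorics, Probability and Computing* 17 (2008) 239-257.
- R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001) 512-530.
- T. Kashimura, T. Sei, A. Takemura, K. Tanaka: Properties of semi-elementary imsets as sums of elementary imsets, arXiv:1105.6027 (2011).
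- B. Kenig, D. Suciu: Integrity constraints revisited: from exact to approximate implication, *Logical Methods in Computer Science* 18 (2022).
- H.W. Lenstra: Integer programming with a fixed number of variables, *Mathematics of Operations Research* 8 (1983) 538-548.
- C.T. Li: Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Transactions on Information Theory* 69 (2023).
- P. Raghavan: Probabilistic construction of deterministic algorithms: approximating packing integer programs, *Journal of Computer and System Sciences* 37 (1988) 130-143.
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, Tenerife 2002.
- M. Studený: Probabilistic Conditional Independence Structures, Springer 2005.
- L.G. Valiant, G.J. Brebner: Universal schemes for parallel communication, Proceedings of the 13th ACM Symposium on Theory of Computing (1981) 263-277.
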